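\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Adaptive Safety Without a Given Control Barrier Function:
A Sharp Noise Threshold for Accessible Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive control barrier function (CBF) methods, including those based on
deep neural networks (DNNs), typically start from a barrier that is known
to be feasible. In this paper, the barrier is learned. The plant is
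control-affine, with a known analytic input matrix and a compact convex
input set. Its unknown drift is within $\bar\varepsilon$ of a function
with a known bound on a complex domain, such as a tanh DNN with bounded
weights. Lie brackets of length at most $\kappa$ are assumed to span the
state space at the initial state, and the state is measured with error at
most $\delta$. Suppose only that some controller that knows the drift
could respect a compact state constraint with clearance $r$ against
disturbances of size $r$. For small $r$, a short probing input, a least
squares update and a sampled safety filter are shown to ensure safety for
all time, provided
$\ln\frac{1}{\delta+\bar\varepsilon}\ge(\frac{\kappa}{\lambda}+o(1))\ln^2\frac1r$,
where $\lambda$ is an explicit constant of the complex domain. No relative
degree condition, backup controller, convex loss, accurate initial weights
or persistence of excitation is assumed. The constant $\kappa/\lambda$ is
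optimal in the worst case over all causal controllers. A dwell-time
condition is given for loss of feedback after probing. The computation of
the learned barrier is treated as instantaneous.
\end{abstract}

\section{Introduction}

A control barrier function (CBF) converts a state constraint into an input
constraint by means of a model \cite{Ames}. When the model is uncertain,
the input constraint must be tightened. Parameter adaptation
\cite{Taylor,Lopez} and disturbance observers \cite{Isaly} reduce the
tightening as data arrive.

Sweatland, Patil, and Dixon \cite{SPD} introduced adaptive deep neural
network (DNN) CBFs, or aDCBFs, in which the drift is learned without
pre-training. Their main result \cite[Thm.~2]{SPD} proves forward
invariance under exact state feedback. It requires a locally strictly
convex loss and initial weights in the region of convexity. Without
persistence of excitation, its certified bound on the weight error stays
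above the smaller of two prior bounds. Most importantly, it requires the
function defining the safe set to be an aDCBF. Every point of the safe set
must therefore be recoverable, and the designer must know this in advance.
With bounded inputs or higher relative degree, only part of the safe set
is usually recoverable, and that part depends on the unknown drift.

Related methods retain some form of this requirement. Capone et al.\
\cite{Capone} need no backup controller, but are given a CBF of the true
plant. Mesbah and Verginis \cite{Mesbah} need a barrier that is feasible
for a learned differential inclusion, and Pan et al.\ \cite{Pan} robustify
a given high-order CBF. Funnel-based designs \cite{Lanza} rely on a known
relative degree structure. In \cite{Unmatched}, a family of barriers is
supplied for a linearly parameterized uncertainty. Methods that learn the
safe region itself \cite{Fisac,Prajapat} enlarge a region that is already
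safe under the prior uncertainty. Several of these works treat features
not considered here, such as an unknown input matrix or stochastic noise.

In this paper, the feasibility hypothesis of \cite{SPD} is replaced by a
condition that is necessary for robust safety: some controller that knows
the drift can keep the plant safe from its initial state with a margin
$r$. For analytic dynamics satisfying the accessibility rank condition,
probing for a time of order $r$ is shown to certify the drift on the whole
safe set, provided the noise and the reconstruction error are small
enough. A barrier is then built from the learned model. The admissible
noise level is
\[
\exp\Bigl(-\bigl(\tfrac{\kappa}{\lambda}+o(1)\bigr)\ln^2\tfrac1r\Bigr),
\qquad r\to0,
\]
where $\kappa$ is the bracket length and $\lambda$ describes the domain of
analyticity. An example shows that no controller improves the constant
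$\kappa/\lambda$. A variant shows that bounds on finitely many derivatives
of the drift, as used by disturbance observers and Lipschitz learners,
cannot yield such a result at any positive noise level. When a strictly
feasible CBF is available, as in \cite{SPD}, the same controller is safe
without analyticity or the rank condition.

Several ingredients are classical. The invariant sets are the
discriminating domains of \cite{Card}, and the filter is a form of
extremal aiming \cite{KS}. The regression is that of integral concurrent
learning \cite{ICL}. The stability of analytic extrapolation is studied in
\cite{DT,Tref}, and sampling of tanh networks in \cite{Grohs}. Universal
inputs for analytic systems go back to \cite{Suss}. Excitation of a fixed
set of analytic features by random inputs is proved in \cite{Musavi}, using
the small-ball method (cf.\ \cite{Sim}). The contributions here are an
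excitation estimate that is sharp when the probing time shrinks and the
number of features grows, the resulting safety theorem, and the matching
lower bound.

\section{Notation and Preliminaries}

The Euclidean norm and its induced norm are written $\|\cdot\|$, and the
Frobenius norm is written $\|\cdot\|_F$. A unit vector $\nu$ is a
\emph{proximal normal} to a closed set $\cK$ at $z\in\cK$ if $z$ is a
nearest point of $\cK$ to $z+s\nu$ for some $s>0$. Vector fields act on
functions by differentiation. The length of an iterated Lie bracket is its
number of entries, so a vector field has length one.

\subsection{Polynomial Inequalities}

Let $G$ be holomorphic with $\|G\|\le M$ on the unit polydisc, and let
$G_d$ be its Taylor polynomial of total degree $d$. Cauchy's estimate on
lines through the origin gives
\begin{equation}\label{eq:tail}
\|G(\zeta)-G_d(\zeta)\|\le\frac{Ms^{d+1}}{1-s},
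\qquad\|\zeta\|_\infty\le s<1.
\end{equation}
Let $P$ be a real polynomial of degree at most $d$ on $V=[0,\bar s]^J$.
Markov's inequality and the Remez inequality of \cite{BG} state that
\begin{equation}\label{eq:poly}
\max_V|\partial_jP|\le\frac{2d^2}{\bar s}\max_V|P|,\qquad
\max_V|P|\le\Bigl(\frac{4J\operatorname{vol}V}{\operatorname{vol}V'}\Bigr)^{d}
\sup_{V'}|P|
\end{equation}
for every measurable $V'\subset V$ of positive volume.

\subsection{Deep Neural Network Model}

Let $\Omega\triangleq[-R,R]^n$, $a>0$ and $\tanh(aR)<b\le1$. The function
$w(z)\triangleq\tanh(az)/b$ maps
\[
D\triangleq\{z\in\mathbb C:|\operatorname{Im}z|<\pi/(4a),\ |w(z)|<1\}
\]
biholomorphically onto the unit disc. It is applied to vectors
componentwise. Define
\[
q\triangleq w(R)\in(0,1),\qquad\lambda\triangleq\ln(1/q).
\]
For a degree $d$, let $\phi(x)\in\R^p$ list the monomials $w(x)^\alpha$
with $|\alpha|\le d$. Then $p\le(d+1)^n$, and $\|\phi\|\le\sqrt p$ on
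$D^n$. The identifier uses
\[
\Phi(x,\theta)\triangleq\theta^\top\phi(x),\qquad\theta\in\R^{p\times n}.
\]
Since a product is a difference of squares, $\Phi$ is a DNN with one tanh
layer followed by $\lceil\log_2d\rceil$ layers of square activations. Only
its output layer is adapted.

\section{Problem Formulation}

\subsection{Dynamic Model}

The plant and its measurement $y$ satisfy
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad\|y(t)-x(t)\|\le\delta,\qquad\|x(0)\|\le\delta,
\end{equation}
where $y$ is measurable and $\delta\ge0$ is known. Thus the origin is
placed at the nominal initial state. The input takes values in a compact
convex set $\Psi\subset\R^m$ with nonempty interior. The functions $f$ and
$g$ are locally Lipschitz, $f$ is unknown, and $g$ is known. Constants
$L,v\ge1$ are known such that, for each $u\in\Psi$, the function $f+gu$ is
$L$-Lipschitz and has norm at most $v-1$ on $\Omega$. The objective is to
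keep $x(t)$ in a compact set $\cS\subset\Omega$ for all $t\ge0$. The set
$\cS$ need not be controlled invariant.

\subsection{Control Barrier Functions and Invariant Sets}

Fix a margin $0<r\le\min\{R,1/3\}$ and a compact set $\cS_0$ whose closed
$r$-neighborhood lies in $\cS$. The following definition expresses the
boundary condition of a CBF without requiring smoothness.

\begin{defn}
Let $G:\Omega\to\R^n$ and $\varrho:\Omega\to\R$ be continuous. A closed set
$\cK\subset\cS_0$ is \emph{$(G,\varrho)$-invariant} if
\begin{equation}\label{eq:inv}
\min_{u\in\Psi}\nu^\top\bigl(G(z)+g(z)u\bigr)\le-\varrho(z)
\end{equation}
for every $z\in\cK$ and every proximal normal $\nu$ to $\cK$ at $z$.
\end{defn}

The next lemma is standard \cite{Card}. A proof is included for
completeness.

\begin{lem}\label{lem:ker}
1) There is a largest $(G,\varrho)$-invariant set, denoted
$\Ker(G,\varrho)$.

2) Suppose a nonanticipative strategy $e\mapsto u$, which may depend on
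$f$, keeps the solution of $\dot x=f(x)+g(x)u+e$, $x(0)=x_0$, in $\cS_0$
for all time and all measurable $e$ with $\|e(t)\|\le r$. Then
$x_0\in\Ker(f,r)$.
\end{lem}

\begin{IEEEproof}
1) Let $\cK$ be the closure of the union of all invariant sets, and let
$\nu$ be a proximal normal to $\cK$ at $z$. For small $s>0$, $z$ is the
unique nearest point of $\cK$ to $X=z+s\nu$. Choose invariant sets $\cK_i$
with $\dist(z,\cK_i)\to0$, and points $z_i\in\cK_i$ nearest to $X$. Then
$z_i\to z$ and $(X-z_i)/\|X-z_i\|\to\nu$, so \eqref{eq:inv} passes to the
limit.

2) Let $W$ be the set of initial states admitting such a strategy. The
resulting solutions remain in $W$, because the strategy can be continued.
Let $\nu$ be a proximal normal to $\overline W$ at $z$. For some $s>0$,
$\nu^\top(z'-z)\le\|z'-z\|^2/(2s)$ for all $z'\in\overline W$. Apply
$e\equiv r\nu$ from initial states in $W$ tending to $z$, and take $z'$ to
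be the state at time $t$. In the limit,
\[
t\Bigl(\min_{u\in\Psi}\nu^\top(f(z)+g(z)u)+r\Bigr)\le O(t^2).
\]
Letting $t\to0$ shows that $\overline W$ is $(f,r)$-invariant.
\end{IEEEproof}

Hence $0\in\Ker(f,r)$ is necessary for keeping the state in $\cS_0$
against disturbances of size $r$, even if $f$ is known. This is the
feasibility hypothesis used below. The set $\Ker(f,r)$ is not available to
the controller.

\subsection{Deep Neural Network Approximation}

\begin{assumption}\label{as:1}
On $\Omega$, $f=F+\varepsilon$ with $\|\varepsilon\|\le\bar\varepsilon$,
where $F$ is real on $\Omega$ and extends holomorphically to $D^n$ with
$\|F\|\le M$. The constants $a$, $b$, $M>0$ and $\bar\varepsilon\ge0$ are
known.
\end{assumption}

\begin{rem}
The domain $D$ shrinks to $[-R,R]$ as $a\to\infty$ and
$a^{-1}\operatorname{artanh}b\to R$. Hence every $F$ that is analytic near
$\Omega$ is admissible for some $a,b,M$. By compactness, one choice covers
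all DNNs of a given architecture with analytic activations and bounded
weights. For example, let $F$ be a tanh DNN with $k$ hidden layers in which
the incoming weights of every node, including the bias, have $1$-norm at
most $W\ge1$. If $|\operatorname{Im}z|\le\pi/4$, then $|\tanh z|\le1$ and
$|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. Induction over the
layers shows that $a=(2W)^k$, $b=1$ and $M=\sqrt nW$ are admissible at
every width.
\end{rem}

The next assumption is a quantitative form of the accessibility rank
condition \cite{SJ}. It is imposed at one point only, and it permits
underactuation.

\begin{assumption}\label{as:2}
The matrix $g$ extends holomorphically to $D^n$ with $\|g\|\le M$. There
are $n$ iterated Lie brackets of $F$ and the columns of $g$, each of length
at most $\kappa$, whose determinant at the origin has modulus at least
$\varsigma>0$. The integer $\kappa$ is known.
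\end{assumption}

When Assumption~\ref{as:2} is not invoked, $\kappa$ is an arbitrary
positive integer.

\subsection{Adaptive DNN-Based Identifier Design}\label{sec:id}

Let $\ell\triangleq\ln(1/r)$, and select
\begin{gather*}
N\triangleq\Bigl\lceil\frac{\ell+(n+2)\ln\ell}{\lambda}\Bigr\rceil,\qquad
d\triangleq2\kappa N,\qquad K\triangleq N^{n+3},\\
J\triangleq(m+1)(\kappa N+1),\qquad T\triangleq\frac{r}{48Lv},\qquad
\bar s\triangleq\frac{T}{KJ}.
\end{gather*}
Fix affinely independent inputs $u^0,\dots,u^m\in\Psi$. Probing consists
of $K$ consecutive rounds. Each round cycles $\kappa N+1$ times through
$u^0,\dots,u^m$, and so has $J$ constant segments. A \emph{schedule} is a
point of $[0,\bar s]^{KJ}$ listing the durations of all segments. Probing
is open-loop and ends at a time $t_0\le T$.

If round $k$ occupies $[\tau_{k-1},\tau_k]$, its data are
\[
Y_k\triangleq\int_{\tau_{k-1}}^{\tau_k}\phi(y)\,dt,\qquad
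\Delta_k\triangleq y(\tau_k)-y(\tau_{k-1})-\int_{\tau_{k-1}}^{\tau_k}g(y)u\,dt.
\]
Let $E(s)\triangleq Ms^{d+1}/(1-s)$ and
$\eta\triangleq(2+L)\delta+\bar\varepsilon+E(w(r))$. Starting from
$\hat\theta_0=0$ and $\Gamma_0^{-1}=(K\eta^2/M^2)I_p$, the weights are
updated by
\begin{equation}\label{eq:ls}
\Gamma_k^{-1}=\Gamma_{k-1}^{-1}+Y_kY_k^\top,\qquad
\hat\theta_k=\hat\theta_{k-1}
+\Gamma_kY_k\bigl(\Delta_k^\top-Y_k^\top\hat\theta_{k-1}\bigr).
\end{equation}
With $\hat\theta\triangleq\hat\theta_K$ and $\Gamma\triangleq\Gamma_K$,
define the computable bound
\begin{equation}\label{eq:chi}
\chi(x)\triangleq\eta\sqrt{2K\phi^\top(x)\Gamma\phi(x)}+E(q)+\bar\varepsilon.
\end{equation}

\section{Stability Analysis}\label{sec:an}

In this section, the \emph{problem data} are
$n,m,\kappa,\varsigma,a,b,R,M,L,v,\Psi$ and $u^0,\dots,u^m$. The symbol $C$
denotes positive constants that depend only on these data and may change
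between occurrences. ``Small $r$'' means below a threshold with the same
dependence. For small $r$,
\begin{equation}\label{eq:sizes}
\ell/\lambda\le N\le C\ell,\qquad p\le C\ell^n,\qquad
q^N\le r\ell^{-n-2},\qquad\bar s\ge r\ell^{-C}.
\end{equation}
Let $X_i\triangleq F+gu^i$. Under Assumptions~\ref{as:1} and~\ref{as:2},
these fields are bounded on $D^n$ by
$v_0\triangleq M(1+\max_{u\in\Psi}\|u\|)$. Let $\rho\triangleq(1+v_0)r$.

The following lemma shows that a network output which is significant
anywhere in $\Omega$ is likely to be detected in one round, although the
round never leaves a small neighborhood of the origin.

\begin{lem}\label{lem:exc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $C_1$,
depending only on the problem data, such that the following holds for small
$r$. Let $P=c^\top\phi$, where $c\in\R^p$ satisfies
\begin{equation}\label{eq:sig}
\|c\|=1,\qquad\max_\Omega|c^\top\phi|\ge r/\ell.
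\end{equation}
Let $H(s)$ be the time integral of $P$ along the solution of
$\dot\xi=F(\xi)+g(\xi)u$ over one round with durations $s$, started at a
point $x$ with $\|x\|\le\rho$. If $s$ is uniform on $[0,\bar s]^J$, then,
with probability at least $1/2$,
\[
|H(s)|\ge\Lambda\triangleq r^{\kappa N}\ell^{-C_1\ell}.
\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1: a derivative of order at most $N$ is large.}
Write $P=\tilde P\circ w$, so that $|\tilde P|\le\sqrt p$ on the unit
polydisc. Let $\zeta_0=w(x)$, which satisfies $\|\zeta_0\|_\infty\le Cr$.
By \eqref{eq:sig}, there is $\zeta_1$ with $\|\zeta_1\|_\infty\le q$ and
$|\tilde P(\zeta_1)|\ge r/\ell$. Apply \eqref{eq:tail} on the polydisc of
radius $1-Cr$ about $\zeta_0$. At $\zeta_1$, the remainder of the Taylor
polynomial of degree $N$ is at most
\[
C\sqrt p\,(q+Cr)^N\le C\sqrt p\,q^N\le r/(2\ell),
\]
by \eqref{eq:sizes} and $Nr\to0$. Since
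$\sum_\alpha|(\zeta_1-\zeta_0)^\alpha|/\alpha!\le e^{2n}$, some $\alpha$
with $|\alpha|\le N$ satisfies
\begin{equation}\label{eq:der}
|Z^\alpha P(x)|=|\partial^\alpha\tilde P(\zeta_0)|\ge e^{-2n}r/(2\ell),
\qquad Z_i\triangleq\frac{1}{w'(x_i)}\frac{\partial}{\partial x_i}.
\end{equation}

\emph{Step 2: a Lie derivative of order at most $\kappa N$ is large.}
For a word $I=(i_1,\dots,i_l)$, let $X_I=X_{i_1}\cdots X_{i_l}$. By
Cauchy's estimates, the determinant in Assumption~\ref{as:2} has modulus at
least $\varsigma/2$ on a polydisc $U\Subset D^n$ about the origin, whose
radius depends only on the problem data. The field $F$ and the columns of
$g$ are constant linear combinations of $X_0,\dots,X_m$. Cramer's rule and
expansion of the brackets therefore give
\[
Z_i=\sum_{1\le|I|\le\kappa}\psi_{iI}X_I,
\]
with $\psi_{iI}$ holomorphic and bounded by $C$ on $U$. For holomorphic
$\omega$,
\[
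Z_i(\omega X_IP)=(Z_i\omega)X_IP+\omega\sum_{I'}\psi_{iI'}X_{I'}X_IP.
\]
Apply this identity $|\alpha|$ times, each time reducing the radius by
$1/(2N)$ of the radius of $U$. By Cauchy's estimate, each application
multiplies the sum of the sup norms of the coefficients by at most $CN$.
Thus
\[
Z^\alpha P(x)=\sum_{|I|\le\kappa N}\omega_I(x)X_IP(x),\qquad
\sum_I|\omega_I(x)|\le(CN)^N.
\]
By \eqref{eq:der}, \eqref{eq:sizes} and $r=e^{-\ell}$, some word $I$ of
length $l\le\kappa N$, possibly empty, satisfies
$|X_IP(x)|\ge\ell^{-C\ell}$.

\emph{Step 3: this Lie derivative is a derivative of $H$.}
For $j=1,\dots,l$, select the segment with input $u^{i_j}$ in cycle $j$.
Also select any segment of cycle $l+1$, and set all other durations to
zero. Differentiating $H$ in the last selected duration gives the value of
$P$ at the endpoint. Differentiating once in each of the other selected
durations then gives $X_IP(x)$ at $s=0$. Hence $X_IP(x)$ is a partial
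derivative of $H$ at the origin, of order $l+1\le\kappa N+1\le d$.

\emph{Step 4: anti-concentration.}
There is $c_0\in(0,1]$, depending only on the problem data, such that the
concatenated flows stay in $U$ for complex durations with
$\sum_j|s_j|<c_0$. So $H$ is holomorphic and bounded by $\sqrt p$ on the
polydisc of radius $c_0/J$. Since $J\bar s\le r/K$, \eqref{eq:tail} shows
that its Taylor polynomial $H_d$ satisfies $|H-H_d|\le r^{2\kappa N}$ on
$V=[0,\bar s]^J$ for small $r$. Step~3 and Markov's inequality give
\[
\max_V|H_d|\ge\Bigl(\frac{\bar s}{2d^2}\Bigr)^{\kappa N+1}\ell^{-C\ell}
\ge r^{\kappa N}\ell^{-C\ell}.
\]
By the Remez inequality in \eqref{eq:poly},
$|H_d|\ge(8J)^{-d}\max_V|H_d|$ on at least half of $V$. Since
$(8J)^d\le\ell^{C\ell}$, this lower bound is at least $2\Lambda$ for a
suitable $C_1$. Finally, $r^{\kappa N}\le e^{-\ell^2/\lambda}$ implies
$r^{2\kappa N}\le\Lambda$ for small $r$.
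\end{IEEEproof}

The first theorem bounds the approximation error on all of $\Omega$,
including the part that has not been visited.

\begin{thm}\label{thm:id}
Let Assumption~\ref{as:1} hold, and let $\delta\le r/4$.

1) For every schedule, $\|f(x)-\Phi(x,\hat\theta)\|\le\chi(x)$ for all
$x\in\Omega$.

2) There are $C_0,r_0>0$, depending only on the problem data, with the
following property. If Assumption~\ref{as:2} holds, $r\le r_0$, and
\begin{equation}\label{eq:thr}
\delta+\bar\varepsilon\le\delta_*(r)\triangleq
\exp\Bigl(-\frac{\kappa}{\lambda}\ell^2-C_0\ell\ln\ell\Bigr),
\end{equation}
then $\chi\le r/4$ on $\Omega$ for every schedule outside an exceptional
set of relative volume at most $2^{-K/2}$. The exceptional set depends on
$r$, $g$ and the problem data, but not on $f$, $x(0)$ or the noise.
\end{thm}

\begin{IEEEproof}
1) Let $\theta^*$ contain the Taylor coefficients of $F\circ w^{-1}$ of
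degree at most $d$. Parseval's identity gives $\|\theta^*\|_F\le M$, and
\eqref{eq:tail} gives
\begin{equation}\label{eq:trunc}
\|F(x)-\Phi(x,\theta^*)\|\le E(\|w(x)\|_\infty).
\end{equation}
During probing, $\|x\|\le\delta+vT$ and $\|y\|\le2\delta+vT\le r$. Since
$T\le1$, integration of \eqref{eq:plant} yields
$\|\Delta_k-\theta^{*\top}Y_k\|\le\eta$.

Let $A$ be the matrix with rows $Y_k^\top$, followed by the block
$(\sqrt K\eta/M)I_p$. Let $\mathcal E$ have rows
$\Delta_k^\top-Y_k^\top\theta^*$, followed by the block
$-(\sqrt K\eta/M)\theta^*$. Then \eqref{eq:ls} gives
\[
\Gamma=(A^\top A)^{-1},\qquad
\hat\theta-\theta^*=\Gamma A^\top\mathcal E,\qquad
\|\mathcal E\|_F^2\le2K\eta^2.
\]
Hence
$\|(\hat\theta-\theta^*)^\top\phi\|\le\eta\sqrt{2K\phi^\top\Gamma\phi}$.
The claim follows from \eqref{eq:trunc} and Assumption~\ref{as:1}.

2) Let $\vartheta\triangleq r^{3\kappa N/2}$. Since
$\kappa N\ell\le(\kappa/\lambda)\ell^2+C\ell\ln\ell$, a large $C_0$ and a
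small $r_0$ ensure
\begin{equation}\label{eq:small}
\delta+\bar\varepsilon\le r^2\Lambda,\qquad
E(w(\rho))\le\vartheta\le r^2\Lambda,\qquad\eta\le Cr^2\Lambda.
\end{equation}

Consider all pairs $(F,c)$ in which $F$ satisfies the analyticity and rank
conditions of Assumptions~\ref{as:1} and~\ref{as:2}, and $c$ satisfies
\eqref{eq:sig}. The associated vectors $(\theta^*,c)$ lie in a ball of
radius $M+1$ in $\R^{p(n+1)}$. This ball is covered by at most
$\exp(Cp\ell^2)\le\exp(C\ell^{n+2})$ cubes of diameter $\vartheta$. Choose
one representative pair for each cube containing such a vector.

Draw the schedule uniformly. For a representative $(F',c')$, the solution
of $\dot\xi=F'(\xi)+g(\xi)u$, $\xi(0)=0$, satisfies
$\|\xi\|\le v_0T\le\rho$ during probing. Let $H_k'$ be the integral of
$c'^\top\phi(\xi)$ over round $k$. Lemma~\ref{lem:exc} applies to each
round, conditionally on the earlier rounds. Thus $\max_k|H_k'|<\Lambda$ has
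probability at most $2^{-K}$. Call a schedule exceptional if this event
occurs for some representative. Since $K=N^{n+3}$, the exceptional set has
relative volume at most $2^{-K/2}$ for small $r$.

Fix a nonexceptional schedule and the actual $F$. Let $c$ satisfy
\eqref{eq:sig}, and let $(F',c')$ represent $(F,c)$. By \eqref{eq:trunc}
and \eqref{eq:small}, $\|F-F'\|\le(\sqrt p+2)\vartheta$ on the ball of
radius $\rho$. Gronwall's inequality gives
$\|y-\xi\|\le C(\delta+\bar\varepsilon+\sqrt p\,\vartheta)$ during probing.
Since $\phi$ is $Cd\sqrt p$-Lipschitz on $\Omega$,
\[
|c^\top Y_k-H_k'|\le\ell^C(\delta+\bar\varepsilon+\vartheta)\le\Lambda/2.
\]
Consequently $c^\top\Gamma^{-1}c\ge\Lambda^2/4$ for every $c$ satisfying
\eqref{eq:sig}. Every other unit vector $c$ satisfies
$|c^\top\phi|<r/\ell$ on $\Omega$ and $c^\top\Gamma^{-1}c\ge K\eta^2/M^2$.
Therefore, on $\Omega$,
\[
\eta\sqrt{2K\phi^\top\Gamma\phi}
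=\max_{\|c\|=1}\frac{\eta\sqrt{2K}\,|c^\top\phi|}{\sqrt{c^\top\Gamma^{-1}c}}
\le\max\Bigl\{\frac{2\eta\sqrt{2Kp}}{\Lambda},\frac{\sqrt2Mr}{\ell}\Bigr\}
\le\frac{Cr}{\ell}.
\]
Also $E(q)+\bar\varepsilon\le Cr^2$. Hence \eqref{eq:chi} gives
$\chi\le r/4$ for small $r$.
\end{IEEEproof}

The barrier can now be constructed from known quantities.

\begin{defn}
Let $\hat\cK\triangleq\Ker\bigl(\Phi(\cdot,\hat\theta),\,r-\chi\bigr)$. If
$\hat\cK$ is nonempty, the \emph{learned barrier} is
$\hat B(X)\triangleq\dist(X,\hat\cK)$. For $X\in\hat\cK$, let
$K_d(X)\triangleq\Psi$. For $X\notin\hat\cK$, choose a nearest point
$z\in\hat\cK$, let $\nu=(X-z)/\|X-z\|$, and set
\[
K_d(X)\triangleq\bigl\{u\in\Psi:
\nu^\top\bigl(\Phi(z,\hat\theta)+g(z)u\bigr)+\chi(z)\le-r/2\bigr\}.
\]
If this set is empty, it is replaced by the set of minimizers of
$\nu^\top g(z)u$ over $\Psi$.
\end{defn}

The first part of Theorem~\ref{thm:id} and \eqref{eq:inv} imply that
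\begin{equation}\label{eq:sand}
\Ker(f,r)\subset\hat\cK\subset\cS_0,\qquad
\hat\cK\text{ is }(f,r-2\chi)\text{-invariant}.
\end{equation}
Let $\beta\triangleq r/(24L)$, $h\triangleq\beta r/(32v^2)$ and
$t_j\triangleq t_0+jh$. After probing, the control input is
\begin{equation}\label{eq:ctl}
u(t)=u_j\in\operatorname*{arg\,min}_{u\in K_d(y(t_j))}Q_j(u),
\qquad t\in[t_j,t_{j+1}),
\end{equation}
where $Q_j$ is any continuous cost, for example
$\|u-u_{nom}(t_j)\|^2$. The next lemma describes one sampling period.

\begin{lem}\label{lem:step}
Suppose $\hat\cK$ is nonempty and $(f,r/2)$-invariant, and
$\|f-\Phi(\cdot,\hat\theta)\|\le\chi$ on $\Omega$. Let
$\dot X=f(X)+g(X)u+e$, where $u\in K_d(X(0))$ is constant,
$\hat B(X(0))\le2\beta$, and $\|e\|\le r/4$ while $X\in\Omega$. Then
$\|X(t)-X(0)\|\le\beta/32$ on $[0,h]$, and
\[
\hat B(X(h))\le\max\bigl\{\beta/2,\ \hat B(X(0))-hr/16\bigr\}.
\]
\end{lem}

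\begin{IEEEproof}
The $r$-neighborhood of $\hat\cK$ lies in $\Omega$, where $\|\dot X\|\le v$.
Since $vh\le\beta/32$, the first claim holds. It implies the second if
$B_0\triangleq\hat B(X(0))\le\beta/4$.

Let $B_0>\beta/4$, and let $z,\nu$ be those defining $K_d(X(0))$. Then
$\nu^\top(f(z)+g(z)u)\le-r/2$. This follows from the error bound in the
first case of the definition of $K_d$, and from invariance in the second.
Because $\|X(t)-z\|\le3\beta$,
\[
\nu^\top\dot X\le-r/2+3L\beta+r/4=-r/8.
\]
Using $v^2h=\beta r/32\le B_0r/8$ yields
\[
\|X(h)-z\|^2\le B_0^2-B_0hr/4+v^2h^2\le B_0^2-B_0hr/8\le(B_0-hr/16)^2.
\]
The claim follows since $B_0\ge hr/16$.
\end{IEEEproof}

Note that $hr/64$ is a constant multiple of $r^3$. Decrease $r_0$, if
necessary, so that $\delta_*(r)\le hr/64$ for all $r\le r_0$. The main
result can now be stated.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:1} hold, and let $0\in\Ker(f,r)$. Suppose that one
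of the following conditions is satisfied.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:2} holds, $r\le r_0$,
$\delta+\bar\varepsilon\le\delta_*(r)$, and the schedule is not
exceptional.
\item[(ii)] $\Ker(f,r)=\cS_0$ and $\delta\le hr/64$.
\end{enumerate}
Then every solution of \eqref{eq:plant} under the probing input, the update
\eqref{eq:ls} and the controller \eqref{eq:ctl} is complete and satisfies
$x(t)\in\cS$ for all $t\ge0$. Moreover, \eqref{eq:ctl} imposes no
constraint other than $u\in\Psi$ whenever $y(t_j)\in\Ker(f,r)$.
\end{thm}

\begin{IEEEproof}
In both cases $\delta\le hr/64$, so \eqref{eq:sand} holds. This gives
$0\in\hat\cK$ and the last assertion. In case (i), $\chi\le r/4$ by
Theorem~\ref{thm:id}. In case (ii), $\hat\cK=\Ker(f,r)$. In either case,
$\hat\cK$ is $(f,r/2)$-invariant.

During probing, $\|x\|\le\delta+vT\le\beta$. Hence $x\in\cS$ on $[0,t_0]$
and $\hat B(x(t_0))\le\beta$. Suppose $\hat B(x(t_j))\le\beta$. By the
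speed bound, $\hat B(x)\le\beta+vh<r$ on $[t_j,t_{j+1}]$, so $x\in\cS$
there. The translated curve
\[
X(s)=x(t_j+s)+y(t_j)-x(t_j)
\]
starts at $y(t_j)$ and satisfies the hypotheses of Lemma~\ref{lem:step}
with $\|e\|\le L\delta\le r/4$. Thus
\[
\hat B(x(t_{j+1}))\le
\max\{\beta/2+\delta,\ \beta+2\delta-hr/16\}\le\beta.
\]
Induction on $j$ completes the proof.
\end{IEEEproof}

\begin{rem}
Case (ii) covers the situation of \cite{SPD} for a fixed compact input set
and a strictly feasible barrier. Let $\cS=\{B\le0\}$, with $B$
vector-valued and continuously differentiable, and let $B(0)<0$. Suppose
that at each $x\in\cS$ some input gives $\nabla B_i^\top(f+gu)<0$ for all
$i$ with $B_i(x)=0$. The hypotheses of \cite[Thm.~2]{SPD} imply this when
its constraints are strictly feasible, as required in \cite[Lem.~2]{SPD},
and its $\gamma_i$ is nonnegative where $B_i=0$.

By compactness and a partition of unity, there are $\epsilon>0$ and a
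Lipschitz feedback under which $\dot B_i\le-\epsilon$ wherever
$B_i\ge-2\epsilon$ in $\cS$. For small $\epsilon$, the set
$\cS_0=\{B\le-\epsilon\}$ contains the origin and is invariant under small
disturbances. Lemma~\ref{lem:ker} gives $\Ker(f,r)=\cS_0$ for small $r$.
Since $\bar\varepsilon$ is unrestricted in case (ii), $f$ need not be
analytic there. Case (i) is the principal extension, since it requires no
known invariant set.
\end{rem}

\section{Safety Under Intermittent State Feedback}

Because the error bound holds on all of $\Omega$, the learned model can
replace missing measurements. Suppose feedback is available during
probing, and afterward only at a subset of the times $t_j$ that includes
$t_0$. Let
\[
\dot{\hat X}=\Phi(\hat X,\hat\theta)+g(\hat X)u,
\]
with $\hat X$ reset to $y$ at each available time. In \eqref{eq:ctl},
$y(t_j)$ is replaced by $\hat X(t_j)$. The identifier of
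Section~\ref{sec:id} is designed with a smaller margin $\mu$ in place of
$r$, while $\hat\cK$, $K_d$, $\beta$ and $h$ are still defined with $r$.

\begin{cor}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0\in\Ker(f,r)$,
$0<\mu\le\min\{r_0,r/96\}$ and $\delta+\bar\varepsilon\le\delta_*(\mu)$.
If the schedule is not exceptional and consecutive available times differ
by at most
\[
\tau\triangleq\frac1L\ln\frac{r}{96\mu},
\]
then $x(t)\in\cS$ for all $t\ge0$.
\end{cor}

\begin{IEEEproof}
Theorem~\ref{thm:id} gives $\chi\le\mu/4$. As before, $\hat\cK$ is
$(f,r/2)$-invariant, probing is safe, and $\hat B(x(t_0))\le\beta$. The
choice of $r_0$ also gives $\delta\le hr/64$ and $L\delta\le\mu/2$.

Suppose $\hat B(x)\le\beta$ at a reset, and let $s\le\tau$ be the time since
that reset. Repeated use of Lemma~\ref{lem:step} gives
\[
\hat B(\hat X)\le\max\{\beta/2,\ \beta+\delta-sr/16\}
\]
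at multiples of $h$ up to the next reset, and $\hat B(\hat X)\le2\beta$
between them. While $x\in\Omega$, Gronwall's inequality gives
\[
\|x-\hat X\|\le\delta+\frac{\mu}{L}(e^{Ls}-1)
\le\delta+\min\{\beta/4,\ sr/96\}.
\]
Hence $\hat B(x)\le3\beta<r$, and $x$ stays in $\cS$. At the next reset
$s\ge h$, so $2\delta\le sr/32$. Adding the two displayed bounds gives
$\hat B(x)\le\beta$, which closes the induction.
\end{IEEEproof}

For fixed $r$ and $\delta+\bar\varepsilon\to0$, the smallest admissible
$\mu$ gives
$L\tau\sim\sqrt{(\lambda/\kappa)\ln(1/(\delta+\bar\varepsilon))}$.

\section{Worst-Case Example}

The following example shows that the leading term of \eqref{eq:thr} cannot
be improved. An approaching obstacle must be passed on the left or on the
right. A weak drift, significant only far from the initial state,
determines the correct side. A controller is called causal if its input on
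$[0,t]$ is determined by $y$ on $[0,t]$ and the closed loop is well posed.

\begin{thm}\label{thm:low}
Fix $a,b,R,M$ and $\kappa$, and let $n=\kappa+2$ and $\Psi=[-1,1]^2$. There
are a compact set $\cS\subset\Omega$, a constant matrix $g$, and positive
constants $\varsigma,L,v,C_2,r_1$ with the following property. For each
$r\le r_1$, let $\cS_0$ consist of the points whose closed $r$-ball lies in
$\cS$. There are two drifts $f_{+1},f_{-1}$ satisfying
Assumptions~\ref{as:1} and~\ref{as:2} with $\bar\varepsilon=0$, and with
$0\in\Ker(f_{\pm1},r)$, such that if
\[
\delta\ge\exp\Bigl(-\frac{\kappa}{\lambda}\ell^2+C_2\ell\Bigr),
\qquad\ell=\ln\frac1r,
\]
then every causal controller lets the state leave $\cS$ for one of the two
drifts and some initial state and noise allowed by \eqref{eq:plant}.
\end{thm}

\begin{IEEEproof}
\emph{Construction.}
Write the state as $(x_1,\dots,x_\kappa,x_c,x_l)$, and let $A=M/(2n)$. For
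$\sigma=\pm1$, consider
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot x_i&=Aw(x_{i+1})\quad(i<\kappa),&
\dot x_\kappa&=Au_1,\\
\dot x_c&=A\bigl(w(R/2)-w(x_c)\bigr),\qquad&
\dot x_l&=A'u_2+\sigma Aw(x_1)^N,
\end{aligned}
\end{equation}
where $A'=R/(2T_1)$. The time $T_1$ and the even integer $N$ are chosen as
follows.

Fix a smooth function $\psi:[0,1]\to[0,1]$ that vanishes near $0$ and $1$
and equals one on $[1/3,2/3]$. For $R'\in[0,R]$, the motion
$x_1(t)=R'\psi(t/T_1)$ determines $x_{i+1}=w^{-1}(\dot x_i/A)$ and
$u_1=\dot x_\kappa/A$, all of which are $O(1/T_1)$ uniformly in $R'$. Fix
$T_1$ so large that $|u_1|\le1$, $|x_i|\le R/2$ for $2\le i\le\kappa$, and
$A'\le A$. The solution $x_c$ from zero increases strictly toward $R/2$.
Let $c_1$ be its value at $T_1$, and define
\[
\cS\triangleq\Omega\setminus\{x:x_c>c_1,\ |x_l|<R/2\}.
\]
Let $N$ be the largest even integer with $q^N\ge C_3r$, where $C_3$ is a
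large constant fixed below. Then $q^N=O(r)$ and $N=\ell/\lambda+O(1)$. In
this proof, constants depend only on $a,b,R,M,\kappa$, and $r$ is small.

The drift $f_\sigma$ and the matrix $g$ in \eqref{eq:ex} are bounded by $M$
on $D^n$. Cauchy's estimates therefore provide $L$ and $v$ independent of
$N$. For $N>\kappa$, the values at the origin of $f_\sigma$, $g_2$ and
$\operatorname{ad}_{f_\sigma}^kg_1$, $0\le k<\kappa$, are nonzero multiples
of distinct coordinate vectors and do not depend on $N$. Hence
Assumption~\ref{as:2} holds with a fixed $\varsigma$.

\emph{Safety when $\sigma$ is known.}
Until $T_1$, apply the above $u_1$ with $R'=R-1/N$. Afterward, apply a
linear feedback that locally exponentially stabilizes the origin of
$(x_1,\dots,x_\kappa)$, whose linearization is controllable. Apply
$u_2=\sigma$ until $3T_1/2$, and $u_2=3\sigma R/4-x_l$ afterward.

Add any disturbance of norm at most $r$. By Gronwall's inequality and
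exponential stability, $(x_1,\dots,x_\kappa,x_c)$ remains within $Cr$ of
its undisturbed motion for all time. Since $Nr\to0$, it follows that
$|x_1|\le R-r$ always, and that $x_1\ge R-2/N$ on $[T_1/3,2T_1/3]$. On this
interval $w(x_1)^N\ge q^N/C$. Since $N$ is even,
\[
\sigma x_l(t)\ge A't+q^N/C-Cr,\qquad t\in[2T_1/3,\,3T_1/2],
\]
with $C$ independent of $C_3$. Moreover, $x_c\le c_1-r$ until time
$T_1-Cr$. For large $C_3$, the displayed bound gives
$\sigma x_l\ge R/2+r$ from that time until $3T_1/2$. Up to $3T_1/2$,
$|x_l|\le3R/4+O(r)$, and from then on $x_l=3\sigma R/4+O(r)$. Both
feedback laws thus produce inputs of size $O(r)$, which are admissible, and
the state remains in $\cS_0$. Lemma~\ref{lem:ker} gives
$0\in\Ker(f_\sigma,r)$.

\emph{Failure when $\sigma$ is unknown.}
Let $t_*\triangleq(AT_1q^N+r)/A'=O(r)$. For every input, integration along
the chain gives $|w(x_1(t))|\le Ct^\kappa$. Hence
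\[
A\int_0^{t_*}w(x_1)^N\,dt\le(Cr^\kappa)^N\triangleq\delta_1/2.
\]
Since $N=\ell/\lambda+O(1)$, a suitable $C_2$ gives
$\delta_1\le\min\{\delta,r\}$.

Let $x_l(0)=\sigma\delta_1/2$, and let the other coordinates start at zero.
On $[0,t_*]$, let $y$ be the solution of \eqref{eq:ex} with $\sigma=0$,
started at the origin and driven by the controller's input. Afterward, let
$y=x$. Then $\|y-x\|\le\delta$, and the input on $[0,t_*]$ is the same for
both signs. Choose $\sigma$ so that $\sigma\int_0^{t_*}u_2\,dt\le0$. If the
state remains in $\Omega$ until $T_1$, then
\[
-\frac R2+\frac{\delta_1}{2}\le\sigma x_l(T_1)
\le\frac{\delta_1}{2}+A'(T_1-t_*)+AT_1q^N
=\frac R2-r+\frac{\delta_1}{2}.
\]
Thus $|x_l(T_1)|<R/2$. Since $x_c>c_1$ immediately after $T_1$, the state
leaves $\cS$.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:low} show that, for
$\bar\varepsilon=0$ and the problem data of this example, the smallest
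margin from which safety can be guaranteed at noise level $\delta$ is
\[
\exp\Bigl(-\sqrt{(\lambda/\kappa)\ln(1/\delta)}\Bigr),
\]
up to a power of $\ln(1/\delta)$. The lower bound applies to every causal
controller. Adapting the hidden layers, or continuing to learn after
probing, therefore cannot improve this worst-case rate.

\begin{rem}
Analyticity cannot be replaced by smoothness. In \eqref{eq:ex}, replace
$w(x_1)^N$ by $q^N\psi_1(x_1)$, where $\psi_1$ is a fixed smooth function
with values in $[0,1]$ that vanishes for $x_1\le R/4$ and equals one for
$x_1\ge R/2$. The derivatives of each fixed order are bounded uniformly in
$r$, and the argument for known $\sigma$ is unchanged. The term containing
$\sigma$ now vanishes on $[0,t_*]$, so the last step applies with
$\delta_1=\min\{\delta,r\}$. For a fixed small $r$, every causal controller
then fails for every $\delta>0$.
\end{rem}

\section{Conclusion}

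For accessible analytic systems with a known input matrix and compact
input and safe sets, the assumption of a given adaptive CBF can be replaced
by robust viability of the true plant at its initial state. With a small
viability margin $r$, safety for all time is achieved when the noise and
the reconstruction error are at most
$\exp(-(\kappa/\lambda+o(1))\ln^2(1/r))$, and the constant $\kappa/\lambda$
is optimal in the worst case. The identifier is a linear least squares
update with a number of weights polylogarithmic in $1/r$ for fixed $n$, and
its error bound is computed from the data.

The result has practical limitations. The constants $C_0$ and $r_0$ have
not been evaluated, and no simulations are reported. The probing input
switches rapidly. The set $\hat\cK$ requires a viability computation, which
is treated here as exact and instantaneous but is expensive in high
dimension. Accounting for this computation and relaxing the rank condition
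are left for future work.

\end{document}
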